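# When the Rescorla–Wagner model computes conditional contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Danks (2003) showed that, when learning rates are equal, an equilibrium of the Rescorla–Wagner model consists of conditional contrasts exactly when it fits every cue pattern perfectly. That criterion concerns all of the cues together, and so it leaves open what happens to one cue when others interact. This paper takes up that question for binary cues presented in random order. With equal learning rates, and for almost all pattern frequencies, a cue's strength equals a given one of its contrasts exactly when the equilibrium is perfect on a specified subset of the patterns. The main result concerns designs in which every cue has at least one contrast. It lists all such designs in which, with equal learning rates, each strength is an average of the cue's own contrasts whatever the outcome probabilities. They are the independent combinations of six explicit families, for any number of cues and with missing patterns allowed. The paper ends with the corresponding results for unequal learning rates.

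*Keywords:* Rescorla–Wagner model; Conditional contrasts; Experimental design; Linear regression of binary variables

## 1. Introduction

Rescorla and Wagner (1972) proposed that associations are learned by correcting errors of prediction. Their model (the R–W model) is often compared with the conditional $\Delta P$ theory, according to which people judge a potential cause by the difference it makes when the other potential causes are held fixed (e.g., Spellman, 1996). An experiment can separate the two accounts only if they disagree about it. We therefore need to know when the long-run strengths of the R–W model are conditional contrasts.

One line of research has approached this question directly. Chapman and Robbins (1990) treated a single cue, and Wasserman, Elek, Chatlosh, and Baker (1993) allowed unequal learning rates in that case. Cheng (1997) gave sufficient conditions for several cues. Danks (2003) derived the equilibria for arbitrary designs. He also proved that, with equal learning rates, an equilibrium consists of conditional contrasts (to the extent possible) if and only if it is *perfect*, meaning that it reproduces the outcome probability of every pattern. Later work has examined convergence and the relation to maximum likelihood (Yuille, 2005), and periodic training schedules (Aguirre, 2026).

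A second line of research concerns least squares regression, of which the R–W equilibria are an instance. The coefficient of a binary variable is guaranteed to be an average of its conditional contrasts if the probability of that variable is an affine function of the other regressors (Angrist, 1998; Angrist & Krueger, 1999). The condition is also necessary (Blandhol, Bonney, Mogstad, & Torgovitsky, 2022; Chen, 2024). Goldsmith-Pinkham, Hull, and Kolesár (2024) showed how readily the guarantee fails when there are several treatments. These results supply a test for any given design, but they do not identify the designs that pass it for all cues at once.

Some distributions that pass are familiar from other subjects. They include urn schemes (Eggenberger & Pólya, 1923), whose linear predictions characterize them among exchangeable distributions (see Zabell, 1982). They also include the one-dimensional Ising model (Glauber, 1963), although the analogous linear dynamics on a square lattice is not reversible (Hase, Salinas, Tomé, & de Oliveira, 2006). Qaqish (2003) and Wermuth, Marchetti, and Cox (2009) studied larger families in which the regressions are linear along one chosen ordering of the variables. I know of no earlier classification of the binary distributions in which every variable has a linear regression on all the others.

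Danks's theorem has an important limitation. His construction of a vector of contrasts stops as soon as any cue has two unequal contrasts. Suppose that two fertilizers work only in combination, while a third always raises the probability of blooming by 0.2. The conditional $\Delta P$ theory makes a definite prediction for the third fertilizer. There is no perfect equilibrium, however, and the theorem does not tell us whether the R–W model makes the same prediction.

In this paper, I first give a version of the theorem for one cue at a time, valid for any set of patterns and almost all frequencies (Theorem 1). The exceptional frequencies matter, since experimenters choose their frequencies deliberately. The main result (Theorem 2) lists every design in which agreement is guaranteed, however the cues interact, provided that each cue has at least one contrast. Both theorems assume equal learning rates. Theorem 3 treats unequal rates.

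## 2. The Rescorla–Wagner model and conditional contrasts

There are $n\ge 1$ binary cues $C_1,\dots,C_n$, and a background cue $C_0$ that is always present. A *pattern* is a vector $x\in\{-1,1\}^n$, with $x_i=1$ when $C_i$ is present. Write $z_i=(1+x_i)/2$, and let $M_x$ be the row vector $(1,z_1,\dots,z_n)$. A *design* is a probability distribution $P$ on patterns, and $D$ is the set of patterns of positive probability. An *outcome function* is any $f:D\to[0,1]$, where $f(x)$ is the probability of the outcome given $x$.

Let $V=(V_0,\dots,V_n)$ be the column vector of associative strengths. On a trial with pattern $x$, the strength of a present cue $C_i$ changes by $\alpha_i\beta_1(\lambda-M_xV)$ if the outcome occurs, and by $-\alpha_i\beta_2M_xV$ otherwise. Absent cues do not change, and all parameters are positive. Following Danks (2003), $V$ is an *equilibrium* if its expected change on a random trial is zero:

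$$\sum_{x\in D}P(x)\bigl[\beta_1f(x)(\lambda-M_xV)-\beta_2(1-f(x))M_xV\bigr]M_x=0. \tag{1}$$

Until Section 7, I assume equal learning rates, $\beta_1=\beta_2$. Eq. (1) then reads

$$\sum_{x\in D}P(x)\bigl[\lambda f(x)-M_xV\bigr]M_x=0, \tag{2}$$

so the equilibria are the weighted least squares fits to $\lambda f$.

Let $x^i$ be $x$ with its $i$th sign changed. If both patterns lie in $D$, they form an *$i$-edge*. The *conditional contrast* of $C_i$ on that edge is the value of $f$ at the end where $C_i$ is present, minus its value at the other end. All equilibria have the same fitted values $M_xV$ on $D$. Hence $V_i$ is uniquely determined whenever there is an $i$-edge.

Call a design *testable* if each of $C_1,\dots,C_n$ has an edge. In a testable design, an affine function that vanishes on $D$ has all of its coefficients zero. The covariance matrix of the cues is then nonsingular, and the equilibrium is unique.

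## 3. Locally perfect equilibria

Say that $V$ is *perfect on* $S\subseteq D$ if $M_xV=\lambda f(x)$ for all $x\in S$. Danks's perfect equilibria are those that are perfect on $D$.

Let $e_i$ be the unit row vector for which $e_iV=V_i$. A set of patterns *isolates* $C_i$ if it is a minimal set whose rows have $e_i$ in their span. (Király and Theran, 2014, use such minimal sets to construct regression estimates.) Every $i$-edge isolates $C_i$. Let $D_i$ be the union of all subsets of $D$ that isolate $C_i$.

**Theorem 1.** *Let $\beta_1=\beta_2$. Fix any set of patterns $D$, an outcome function $f$, and a cue $C_i$ that has a conditional contrast $\Delta$. Exactly one of the following holds.*

1. *For every design with pattern set $D$, every equilibrium is perfect on $D_i$ and has $V_i=\lambda\Delta$.*
2. *No strength vector is perfect on $D_i$, and $V_i\ne\lambda\Delta$ for all frequencies on $D$ outside a set of measure zero.*

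As an illustration, take the six patterns whose values of $z_1z_2z_3z_4$ are

$$0000,\quad 1000,\quad 1100,\quad 1110,\quad 1101,\quad 1111.$$

Each of $C_1$ and $C_2$ has exactly one contrast. The only linear relation among the rows involves the last four. So $D_1$ consists of the first two patterns, and $D_2$ consists of the last five. If $C_3$ and $C_4$ interact, the model still computes the contrast of $C_1$, but for almost all frequencies it misses that of $C_2$.

In a testable design, the sets $D_i$ cover $D$. Applying Theorem 1 to every cue thus recovers, for almost all frequencies, the equivalence between computing all contrasts and having a perfect equilibrium.

## 4. Derivation of the local criterion

Let $M$ be the matrix with rows $M_x$, $x\in D$. Delete redundant columns until those remaining form a basis of the column space. Column $i$ survives, because every other column is constant on an $i$-edge. The deletion changes neither the fitted values nor $V_i$, and it preserves the linear relations among the rows and $e_i$.

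Replace the frequencies by arbitrary positive weights $w_x$. I use a formula of Jacobi (see Ben-Tal & Teboulle, 1990). If $M$ has independent columns, the weighted least squares solution for a data vector $y$ is

$$\sum_B\pi_B(w)M_B^{-1}y_B,\qquad \pi_B(w)\propto\det(M_B)^2\prod_{x\in B}w_x,\qquad\sum_B\pi_B(w)=1,$$

where $B$ ranges over the sets of rows that form a basis of the row space. Write $e_i=\sum_{x\in B}k_x^BM_x$, with $k_x^B=0$ for $x\notin B$. Then

$$V_i(w)=\lambda\sum_x\varphi_x(w)f(x),\qquad\varphi_x(w)=\sum_B\pi_B(w)k_x^B. \tag{3}$$

The support of each $k^B$ isolates $C_i$. Every isolating set arises in this way, since it can be extended to a basis. Different bases contribute different monomials to the numerator of $\varphi_x$. Therefore $\varphi_x$ is a nonzero rational function exactly when $x\in D_i$.

We also have $\varphi_x=w_xe_i(M^T\operatorname{diag}(w)M)^{-1}M_x^T$. Differentiating Eq. (2) therefore gives

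$$w_x\frac{\partial V_i}{\partial w_x}=\varphi_x(w)\bigl[\lambda f(x)-M_xV(w)\bigr]. \tag{4}$$

A product of nonzero rational functions is nonzero. So if $V_i(w)$ is constant, then $V(w)$ is perfect on $D_i$ for every $w$.

Suppose that some vector $W$ is perfect on $D_i$. Least squares applied to the data $MW$ returns $W$. Hence Eq. (3) gives $V_i(w)=\sum_x\varphi_xM_xW=W_i$. Moreover $W_i=\lambda\Delta$, because $D_i$ contains every $i$-edge. Thus $V_i$ is constant, and the first alternative holds.

If there is no such $W$, then $V_i(w)$ is a nonconstant rational function that is unchanged by rescaling $w$. Its level sets have measure zero among the frequency vectors, which is the second alternative. This proves Theorem 1.

To see that the $D_i$ cover a testable design, put any pattern $x$ in a basis $B$ of $n+1$ rows. If $x$ belonged to no $D_i$, the other $n$ rows would span the same space as $e_1,\dots,e_n$. That is impossible, since their background entries equal 1.

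## 5. Designs in which the model computes conditional contrasts

I now fix the frequencies and let the outcome function vary. The answer is built from six families of designs. In each family, $n$ is the number of cues involved. The cues may be renumbered, and any of them may be *reversed* by exchanging its presence and absence.

**1. Trees.** There are $n+1$ patterns, joined into a tree by one edge for each cue. The frequencies are arbitrary. Examples include a single cue, and designs that add cues one at a time. Every testable design with $n+1$ patterns is a tree, since edges belonging to distinct cues cannot form a cycle.

**2. Loops** ($n\ge3$). Let $y_k$ be the pattern in which exactly the first $k$ cues are present. The patterns are $\pm y_0,\dots,\pm y_{n-1}$, with any positive frequencies such that $P(y_k)=P(-y_k)$.

**3. Chains** ($n\ge2$) **and rings** ($n\ge3$). For arbitrary real numbers $J_k$, these are given, respectively, by

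$$P(x)\propto\exp\Bigl(J_0x_1+\sum_{k=1}^{n-1}J_kx_kx_{k+1}+J_nx_n\Bigr),\qquad P(x)\propto\exp\Bigl(\sum_{k=1}^{n-1}J_kx_kx_{k+1}+J_nx_nx_1\Bigr). \tag{5}$$

**4. Urns.** Every pattern with $s$ cues present has probability

$$\frac{\prod_{t=0}^{s-1}(p+t\theta)\prod_{t=0}^{n-s-1}(1-p+t\theta)}{\prod_{t=0}^{n-1}(1+t\theta)}. \tag{6}$$

Here $0<p<1$ and $\theta>-1/n$ are any values that make these numbers nonnegative.

**5. Triads** ($n=3$). Let $\{i,j,k\}=\{1,2,3\}$. Choose a positive definite correlation matrix, with $r_k$ the entry for cues $i$ and $j$, such that each $B_k=r_k-r_ir_j$ is nonzero. Choose a real number $\kappa$, and put

$$L_k=r_ir_jB_k(1-r_k^2),\qquad s_k=\kappa B_k(L_i+L_j-L_k),\qquad T=2\kappa\, r_1r_2r_3B_1B_2B_3. \tag{7}$$

Define $p_k\in(0,1)$ by $(1-2p_k)/\sqrt{p_k(1-p_k)}=s_k$, and let $\xi_k=(z_k-p_k)/\sqrt{p_k(1-p_k)}$. The design is

$$P(x)=\bigl(1+r_3\xi_1\xi_2+r_2\xi_1\xi_3+r_1\xi_2\xi_3+T\xi_1\xi_2\xi_3\bigr)\prod_{k=1}^3p_k^{z_k}(1-p_k)^{1-z_k}, \tag{8}$$

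provided that these eight numbers are nonnegative.

**6. Tetrads** ($n=4$). The eight patterns with an odd number of cues present have relative frequency 1. The other eight form four pairs $\{x,-x\}$. Both members of the $r$th pair have relative frequency $w_r\ge0$, where

$$\sum_{r=1}^4\frac1{1+w_r}=2. \tag{9}$$

**Theorem 2.** *Let $\beta_1=\beta_2$, and let the design be testable. The following are equivalent, where (a)–(d) are required for every outcome function and every $i\ge1$.*

- (a) *$V_i$ is $\lambda$ times a weighted average of the conditional contrasts of $C_i$.*
- (b) *If all contrasts of $C_i$ equal $\Delta$, then $V_i=\lambda\Delta$.*
- (c) *If all contrasts of $C_i$ are zero, then $V_i=0$.*
- (d) *If all contrasts of $C_i$ are positive, then $V_i\ge0$.*
- (e) *The cues split into mutually independent groups, and the design of each group is a tree, a loop, a chain or ring, an urn, a triad, or a tetrad.*

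*When these conditions hold, (a) holds with the weight of the edge $\{x,x^i\}$ proportional to*

$$\omega=\frac{P(x)P(x^i)}{P(x)+P(x^i)}. \tag{10}$$

A testable design has a perfect equilibrium for every outcome function only if it has $n+1$ patterns, and so is a tree. In every other design on the list, the model averages contrasts even though its equilibrium is imperfect for almost all outcome functions.

To see the theorem at work, return to the three fertilizers, with $\lambda=1$ and $f=0.1+0.2z_2+0.6z_1z_3$. Out of every 18 plants, give 4 each the patterns 000 and 111, give 1 each the patterns 010 and 101, and give 2 each the remaining patterns. This design is a chain, and its equilibrium is

$$V_0=-1/30,\qquad V_1=0.3,\qquad V_2=0.2,\qquad V_3=0.3.$$

The model recovers the contrast of $C_2$, although that cue is correlated with both interacting cues.

Now show instead the seven patterns other than 000 equally often, and let a plant bloom exactly when it receives $C_1$ or $C_3$. All three contrasts of $C_2$ are zero. Nevertheless,

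$$V_0=1/2,\qquad V_1=3/8,\qquad V_2=-1/8,\qquad V_3=3/8.$$

This design is not on the list, and the model treats an irrelevant cue as preventive.

## 6. Derivation of the contrast weights

The first step is the known regression criterion described in the Introduction, whose short proof I include. Let $\ell_i$ be the least squares affine predictor of $x_i$ from the other cues, and let $R_i=x_i-\ell_i$. Call a design *linear* if its covariance matrix is nonsingular and

$$E(x_i\mid\text{the other cues})=\ell_i\quad\text{on }D,\qquad i=1,\dots,n.$$

The displayed condition says exactly that each of these conditional means is affine in the other cues.

By Eq. (2), $\lambda f-M_xV$ is orthogonal to the affine function $R_i$. Since $R_i$ is orthogonal to the constant and to the other cues, we obtain the formula of Frisch and Waugh (1933):

$$V_i=\lambda\frac{E(R_if)}{E(R_iz_i)},\qquad E(R_iz_i)=\tfrac12E(R_i^2)>0. \tag{11}$$

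Suppose that the design is linear. Then $R_i$ vanishes at every pattern of $D$ that lies on no $i$-edge. At the two ends of an $i$-edge, $P(x)R_i(x)=2\omega x_i$, with $\omega$ as in Eq. (10). Substitution in Eq. (11) gives (a) with the stated weights. Clearly (a) implies (b) and (d), and (b) implies (c).

Suppose that the design is not linear. Then $\psi=E(R_i\mid\text{the other cues})$ is nonzero for some $i$. For small $\varepsilon>0$ and $\delta\ge0$, take $f=\frac12-\varepsilon\psi+\delta z_i$. Every contrast of $C_i$ equals $\delta$, but

$$V_i=\lambda\left(\delta-\varepsilon\frac{E(\psi^2)}{E(R_iz_i)}\right).$$

Taking $\delta=0$ violates (c), and taking $\delta$ positive but sufficiently small violates (d).

Each of (a)–(d) is therefore equivalent to linearity. The substance of Theorem 2 is that linearity is equivalent to (e). This is proved in the Appendix.

The failures do not require contrived outcomes. Consider the noisy-OR outcomes $f=1-(1-q_0)\prod_{j\ge1}(1-q_jz_j)$ of Cheng's (1997) theory, and give $C_i$ the causal power $q_i=0$. By Eq. (11), $V_i$ is a polynomial in the other powers. It vanishes identically only if $R_i$ is orthogonal to every product of other cues, that is, only if $\psi=0$. So in any testable design off the list, some cue receives nonzero strength when its own power is zero, for almost all values of the other powers.

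## 7. Generalization to unequal learning rates

Now let $\beta_1\ne\beta_2$, and define

$$b=\beta_1f+\beta_2(1-f),\qquad g=\beta_1f/b.$$

The map from $f$ to $g$ is an increasing bijection of $[0,1]$, and

$$1/b=g/\beta_1+(1-g)/\beta_2. \tag{12}$$

Eq. (1) says that $V$ is a least squares fit to $\lambda g$ with weights $Pb$. Call the contrasts of $g$ *adjusted contrasts*. For a single cue, the adjusted contrast is the quantity found by Wasserman et al. (1993). An adjusted contrast is zero exactly when the ordinary contrast is zero.

**Theorem 3.** *Let $\beta_1\ne\beta_2$.*

1. *Theorem 1 holds with $g$ in place of $f$ in the definitions of contrast and perfection.*
2. *A testable design gives strength zero to every cue whose contrasts all vanish, for every outcome function, if and only if it satisfies (e) of Theorem 2.*
3. *A testable design gives strength $\lambda\Delta$ to every cue whose adjusted contrasts all equal $\Delta$, for every outcome function, if and only if it is a tree or $n=2$.*

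**Proof.** Part 1 follows from Section 4, with $w_x=P(x)b(x)$.

For part 2, suppose that the design is linear and that all contrasts of $C_i$ vanish. Then $b$ is constant on each $i$-edge, so reweighting by $b$ leaves the conditional mean of $x_i$ unchanged. That mean is still affine, and Eq. (11) for the reweighted design gives $V_i=0$.

The converses in parts 2 and 3 use a common perturbation. Let $g_0$ be affine with values in $(0,1)$, and let $b_0$ correspond to it by Eq. (12). Take $g=g_0+\varepsilon\psi$, where $\psi$ is any function of the cues other than $C_i$. The property in part 3 implies that, for small $\varepsilon\ne0$, the fit to $\psi$ with weights $Pb$ has coefficient zero on $z_i$. Letting $\varepsilon\to0$ gives the same conclusion for the weights $Pb_0$. By Eq. (11), the design proportional to $Pb_0$ is linear. When $g_0=\frac12$, this argument uses only the property in part 2, and it shows that $P$ is linear. Part 2 now follows from Theorem 2.

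Assume the property in part 3. By Eq. (12), we can choose $g_0$ so that $1/b_0$ is proportional to $A+\delta z_i$, where $A=1+\sum_{j\ne i}\eta_jz_j$, for any sufficiently small $\delta$ and $\eta_j$. Put $\pi=P(z_i=1\mid\text{the other cues})$. In the reweighted design this probability becomes

$$\frac{\pi A}{A+\delta(1-\pi)},$$

which must be affine on $D$. The affine functions on $D$ form a vector space of finite dimension, so derivatives with respect to the parameters are affine too.

Differentiate once in $\delta$, and once in each of any chosen $\eta_j$, at zero. We find that $\pi(1-\pi)$ times any product of the other $z_j$ is affine on $D$. These products span all functions of the other cues, and $\pi(1-\pi)$ is positive exactly on the $i$-edges. Hence the indicator of every edge is affine on $D$.

It follows that any relation $\sum_xk_xM_x=0$ has $k_x=-k_{x^i}$ on every edge. Since $P$ is linear, its edges connect $D$ (Lemma A.1). So there is at most one nonzero relation up to scale, and it can be scaled so that every $k_x$ is $\pm1$.

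If there is no such relation, then $|D|=n+1$ and the design is a tree. If there is one, apply it to $R_i$. Each $i$-edge contributes $\pm2$ and the other patterns contribute zero, so there are at least two $i$-edges. Two $i$-edges give a relation on just four patterns. Thus $4=|D|=n+2$, and $n=2$.

Conversely, every $g$ is affine on a tree. With two cues and all four patterns, $g$ is affine as soon as one cue has equal contrasts. In both cases the fit is exact. $\square$

## 8. Conclusion

The R–W model can agree with the conditional $\Delta P$ theory about a cue without having a perfect equilibrium. With equal learning rates and typical frequencies, agreement requires perfection only on $D_i$. Among testable designs, agreement for every cue and every outcome function requires exactly the structure listed in Theorem 2. Every other testable design admits outcome probabilities that separate the two theories. Two questions remain open:

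1. Theorem 2 assumes that every cue has a contrast. Is there a comparable list when some cues have none, and agreement is required only for the others?
2. If a design nearly satisfies condition (a), how close must it be to one on the list?

## Appendix

**Theorem.** *A testable design is linear if and only if its cues split into mutually independent groups, each of which follows one of the six families in Section 5.*

**Proof.** ($\Leftarrow$) Linearity is preserved by renumbering, reversal, and independent combination. So it suffices to check that the conditional means are affine in each family. Note that if the conditional mean of $x_i$ agrees on $D$ with an affine function of *all* the cues, then an $i$-edge forces its coefficient on $x_i$ to be zero.

*Trees.* Every function on $D$ is affine.

*Loops.* The functions on $D$ that are odd under $x\mapsto-x$ form a space of dimension $n$, spanned by $x_1,\dots,x_n$. Each conditional mean is odd.

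*Chains and rings.* Each conditional mean has the form $\tanh(Jy+J'y')$, where $y$ and $y'$ are neighboring cues, or one of them is the constant 1. An odd function of two signs is linear in them.

*Urns.* Given that $s$ of the other cues are present, a cue is present with probability $(p+s\theta)/(1+(n-1)\theta)$.

*Tetrads.* Call $x$ *even* if $x_1x_2x_3x_4=1$. For an even pattern of relative frequency $w$, put $t(x)=(w-1)/(w+1)$. Eq. (9) says that the four values of $t$ sum to zero. Hence there are numbers $\gamma_{12},\gamma_{13},\gamma_{14}$ such that

$$t(x)=\gamma_{12}x_1x_2+\gamma_{13}x_1x_3+\gamma_{14}x_1x_4. \tag{A.1}$$

Extend them to a symmetric array by

$$\gamma_{34}=\gamma_{12},\qquad\gamma_{24}=\gamma_{13},\qquad\gamma_{23}=\gamma_{14}. \tag{A.2}$$

Any values of the cues other than $C_i$ have one even completion $x$. The conditional mean of $x_i$ is $x_it(x)=\sum_{j\ne i}\gamma_{ij}x_j$.

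*Triads.* Here I prove both directions. Any distribution of three nonconstant cues has the form (8), where $p_k=E(z_k)$, the $r_k$ are the correlations, and $T=E(\xi_1\xi_2\xi_3)$ (Bahadur, 1961). With $s_k=(1-2p_k)/\sqrt{p_k(1-p_k)}$, we have $\xi_k^2=1+s_k\xi_k$. Suppose that the correlation matrix is positive definite and that every $B_k\ne0$.

The best affine predictor of $\xi_k$ is $(B_j\xi_i+B_i\xi_j)/(1-r_k^2)$. It is the conditional mean exactly when its residual is also orthogonal to $\xi_i\xi_j$. Linearity is therefore equivalent to

$$(1-r_k^2)T=r_k(B_js_i+B_is_j),\qquad k=1,2,3. \tag{A.3}$$

The three sums in parentheses on the right are an invertible linear function of $(s_1,s_2,s_3)$. At most one $r_k$ is zero, because no $B_k$ is zero. Hence the solutions $(s_1,s_2,s_3,T)$ form a space of dimension one. Substitution shows that Eq. (7) with $\kappa=1$ is a nonzero solution. So the triads are exactly the three-cue linear designs with every $B_k\ne0$.

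($\Rightarrow$) We need some notation and six lemmas. From now on I refer to cues by their indices. Let $P$ be linear, with mean vector $\mu$ and inverse covariance matrix $K$. Put $d_i=K_{ii}$. Then $d_iR_i=[K(x-\mu)]_i$, so

$$\ell_i=h_i+\sum_{j\ne i}a_{ij}x_j,\qquad a_{ij}=-K_{ij}/d_i,\qquad h_i=[K\mu]_i/d_i.$$

Every cue of a linear design has an edge, since otherwise its residual would vanish on $D$.

Let $G$ be the graph on the cues in which $i$ and $j$ are adjacent when $K_{ij}\ne0$. Call $P$ *irreducible* if $G$ is connected. Equivalently, the cues cannot be split into two mutually uncorrelated sets. Call $P$ *symmetric* if $P(x)=P(-x)$.

A *section* on a set $U$ of cues is their conditional distribution given values, of positive probability, for all other cues. Write $G_U$ and $K_U$ for the restrictions of $G$ and $K$ to $U$. Finally, two cues are *crossed* if all four combinations of their values occur.

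**Lemma A.1.** *Let $P$ be linear.*

- (a) *The conditional mean of a cue given any set of other cues is affine. In particular, every marginal of $P$ is linear.*
- (b) *No other linear design has the same means and covariances. The components of $G$ are independent, and $P$ is symmetric if $\mu=0$.*
- (c) *A section on $U$ with no constant cue is linear, with graph $G_U$. If $G_U$ is connected, a section on $U$ either has no constant cue or consists of one pattern.*
- (d) *The edges connect $D$.*

**Proof.** (a) Condition on the cues outside $U$. The conditional means $\mu_i'$, $i\in U$, satisfy

$$\mu_i'-\sum_{j\in U\setminus\{i\}}a_{ij}\mu_j'=h_i+\sum_{j\notin U}a_{ij}x_j. \tag{A.4}$$

The matrix of this system is $K_U$ with its rows rescaled, so it is invertible. The solution is affine in the conditioning cues.

(b) By (a), the distribution of each cue given its predecessors is specified by a least squares predictor. Such predictors depend only on means and covariances, so these determine $P$. The product of the marginals on the components of $G$ is linear and has the same means and covariances as $P$. If $\mu=0$, the same is true of the distribution of $-x$.

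(c) In a section on $U$, each $R_i$ with $i\in U$ still has conditional mean zero given the other cues. If $\Sigma'$ is the covariance matrix of the section and $E'$ is its expectation, it follows that

$$K_U\Sigma'=\Lambda,\qquad\text{where }\Lambda\text{ is diagonal and }\Lambda_{ii}=d_iE'(R_ix_i).$$

Because $\Sigma'=K_U^{-1}\Lambda$ is symmetric, $\Lambda$ commutes with $K_U$. Thus

$$\Lambda_{ii}=\Lambda_{jj}\quad\text{whenever }i,j\in U\text{ are adjacent}. \tag{A.5}$$

So $\Sigma'$ is block diagonal, with a block $t_AK_A^{-1}$, $t_A\ge0$, for each component $A$ of $G_U$. If $t_A=0$, every cue in $A$ is constant. If $t_A>0$, the block has inverse $K_A/t_A$. Both claims follow.

(d) Condition $P$ on a connected component of $D$. No edge is cut, so every $R_i$ still has conditional mean zero. The mean vector is therefore still $\mu$, and the argument in (c) gives covariance blocks $t_AK_A^{-1}$. The variances are still $1-\mu_i^2$, so every $t_A=1$. By (b), the conditioned design is $P$ itself. $\square$

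By parts (a) and (b), it suffices to classify irreducible designs.

**Lemma A.2.** *If an irreducible linear design has an uncrossed pair, then all of its pairs are uncrossed and it is a tree.*

**Proof.** Let 1 and 2 be uncrossed. Nonsingularity implies that exactly three of their combinations occur. After reversals, the missing one is $z_1=z_2=1$. In particular, uncrossed cues are correlated.

Suppose that a third cue $k$ is crossed with 1. The affine function $E(z_2\mid z_1,z_k)$ vanishes at $(1,0)$ and $(1,1)$. So it equals $q(1-z_1)$, where $0<q<1$. This shows that $k$ is also crossed with 2. By the same argument, $E(z_1\mid z_2,z_k)$ does not involve $z_k$. Thus $k$ is isolated in the graph of the three-cue marginal, and is uncorrelated with both 1 and 2. The roles of 1 and 2 can be exchanged. Therefore a cue correlated with either member of an uncrossed pair is uncrossed with both.

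Take a maximal set of pairwise uncrossed cues containing 1 and 2. Any outside cue correlated with a member could be added to it. By irreducibility, the set contains every cue.

Each product $x_ix_j$ now agrees on $D$ with an affine function of $x_i$ and $x_j$. Repeated substitution makes every monomial, and hence every function, affine on $D$. So $|D|=n+1$. $\square$

**Lemma A.3.**

- (a) *A symmetric linear design with $n\ge3$ is a loop if its section at $x_n=1$ is a tree.*
- (b) *Suppose that a three-cue linear design has all pairs crossed and omits at least two patterns. Then it omits exactly one pair $\{x,-x\}$, and $\mu=0$.*

**Proof.** (a) Let $H$ be the set of patterns with $x_n=1$, so that $D=H\cup(-H)$. Choose an $n$-edge $\{y,y^n\}$ with $y\in H$. Then $-y^n$ lies in $H$ and differs from $y$ in all of the first $n-1$ cues. The path between them uses every edge of the tree, so the tree is that path. Reverse cues so that only cue $n$ is present in $y$. List cue $n$ first, followed by the others in their order along the path. This displays the design as a loop.

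(b) Two omitted patterns cannot differ in just one cue, since the other two cues would be uncrossed. Suppose that they differ in exactly two. The other two patterns with the same value of the third cue must then occur. They form a section with no constant cue and singular covariance, contrary to Lemma A.1(c).

So any two omitted patterns are opposite, and there are exactly two. Reverse cues to make them $\pm(1,1,1)$. Then $\ell_i(1,1)=-1$ and $\ell_i(-1,-1)=1$ for each $i$. Hence $h=0$ and $\mu=0$. $\square$

We next find equations for the coefficients. Define

$$\gamma_{ij}=-K_{ij}/\sqrt{d_id_j}\quad(i\ne j),\qquad\gamma_{i0}=h_i\sqrt{d_i},\qquad x_0=d_0=1.$$

Positive definiteness gives $|\gamma_{ij}|<1$ for distinct cues $i,j$. In the sums below, $k$ ranges over $\{0,\dots,n\}\setminus\{i,j\}$.

**Lemma A.4.** *If $i$ and $j$ are adjacent in a linear design, then at every pattern in $D$,*

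$$\Bigl(\sum_k\gamma_{ik}\sqrt{d_k}\,x_k\Bigr)^2-\Bigl(\sum_k\gamma_{jk}\sqrt{d_k}\,x_k\Bigr)^2=(d_i-d_j)(1-\gamma_{ij}^2). \tag{A.6}$$

**Proof.** Take the section on $\{i,j\}$ through the pattern. Within it, write $\ell_i=u+a_{ij}x_j$ and $\ell_j=v+a_{ji}x_i$. Since $d_ia_{ij}=d_ja_{ji}$, Eq. (A.5) reduces to

$$d_i(1-u\mu_i')=d_j(1-v\mu_j').$$

Eq. (A.4) gives $(1-\gamma_{ij}^2)\mu_i'=u+a_{ij}v$ and $(1-\gamma_{ij}^2)\mu_j'=v+a_{ji}u$. Substituting yields $d_iu^2-d_jv^2=(d_i-d_j)(1-\gamma_{ij}^2)$, which is Eq. (A.6). $\square$

When all patterns occur, Eq. (A.6) is the usual compatibility condition on conditional odds ratios (see Arnold, Castillo, & Sarabia, 2001). Missing patterns create a difficulty, because we cannot immediately compare coefficients.

Call a linear design *regular* if Eq. (A.6) holds on all of $\{-1,1\}^n$ for every adjacent pair. In a regular design, comparison of coefficients gives, for adjacent $i$ and $j$,

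$$\gamma_{ik}\gamma_{il}=\gamma_{jk}\gamma_{jl}\quad\text{for distinct }k,l\in\{0,\dots,n\}\setminus\{i,j\}, \tag{A.7}$$

$$\sum_k(\gamma_{ik}^2-\gamma_{jk}^2)d_k=(d_i-d_j)(1-\gamma_{ij}^2). \tag{A.8}$$

**Lemma A.5.** *A regular irreducible design with $n\ge2$ and all pairs crossed is a loop, chain, ring, urn, triad, or tetrad.*

**Proof.** For each cue $i$, let $N(i)=\{k\in\{0,\dots,n\}\setminus\{i\}:\gamma_{ik}\ne0\}$. If every $N(i)$ has at most two members, then one of the first two cases below applies.

*Case 1: $G$ is a path $1,\dots,n$, and $h_i=0$ for $1<i<n$.* Apply Eq. (A.4) with $U=\{k+1,\dots,n\}$. Its right side involves only $x_k$, so the cues form a Markov chain. All transition probabilities are positive, because consecutive cues are crossed. Hence, for some numbers $H_i$ and $J_i$,

$$P(x)\propto\exp\Bigl(\sum_{i=1}^nH_ix_i+\sum_{i=1}^{n-1}J_ix_ix_{i+1}\Bigr).$$

For an interior cue, $\ell_i=\tanh(H_i+J_{i-1}x_{i-1}+J_ix_{i+1})$. This function is odd because $h_i=0$, and so $H_i=0$. The design is a chain. Regularity was not used in this case.

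*Case 2: $G$ is a cycle $1,\dots,n$, and $h=0$.* The design is symmetric. Its section at $x_n=1$ has no constant cue, so it is linear and its graph is a path. The interior cues of that path still have zero intercept. By Lemma A.2 and Case 1, the section is a tree or a chain. If it is a tree, Lemma A.3(a) gives a loop. If it is a chain, symmetry extends its formula to the formula for a ring.

Now suppose that $|N(i)|\ge3$ for some cue $i$, and let $j$ be an adjacent cue. Eq. (A.7) gives $N(i)\setminus\{j\}\subseteq N(j)\setminus\{i\}$. Hence $|N(j)|\ge3$, and the reverse inclusion follows in the same way. Since $G$ is connected, $N=N(i)\cup\{i\}$ is the same for every cue. So $G$ is complete, and $N$ is either $\{1,\dots,n\}$ or $\{0,\dots,n\}$. Three cases remain.

*Case 3: $n=3$.* The entry $K_{ij}$ is a nonzero multiple of $B_k$. Every $B_k$ is therefore nonzero, and the solution of Eq. (A.3) shows that the design is a triad.

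*Case 4: $N=\{1,2,3,4\}$.* Here $h=0$. Eq. (A.7) for the pairs $(1,2)$ and $(1,3)$ gives

$$\gamma_{14}/\gamma_{23}=\gamma_{24}/\gamma_{13}=\gamma_{34}/\gamma_{12}.$$

For the pair $(1,4)$, it shows that this ratio has square 1. Reversing cue 4 if necessary, we obtain Eq. (A.2).

Define $t$ by Eq. (A.1). The matrix with entries $K_{ij}/\sqrt{d_id_j}$ is positive definite, and its quadratic form at an even pattern is $4-4t(x)$. So $t(x)<1$ for all even $x$. That is,

$$|\gamma_{13}+\gamma_{14}|<1-\gamma_{12},\qquad|\gamma_{13}-\gamma_{14}|<1+\gamma_{12}.$$

Thus $c=(\gamma_{13}^2-\gamma_{14}^2)/(1-\gamma_{12}^2)$ satisfies $|c|<1$. Eq. (A.8) for $(1,2)$ and $(3,4)$ gives $d_1-d_2=c(d_3-d_4)$ and $d_3-d_4=c(d_1-d_2)$. Both differences must vanish. The other pairings work in the same way, so all $d_i$ are equal.

The means and covariances are now unchanged by $x\mapsto-x$ and by the permutations $(12)(34)$, $(13)(24)$, and $(14)(23)$. By Lemma A.1(b), so is $P$. The eight patterns that are not even therefore have a common probability $\pi$. For even $x$, we have $x_1\ell_1(x)=t(x)$, and so

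$$P(x)(1-t(x))=\pi(1+t(x)).$$

Since $t<1$, this forces $\pi>0$. The relative frequencies are $w=(1+t)/(1-t)$. The four values of $t$ sum to zero, which gives Eq. (9).

*Case 5: $|N|\ge5$.* Fix two cues $i,j$. The lists $(\gamma_{ik})$ and $(\gamma_{jk})$, for $k\in N\setminus\{i,j\}$, have at least three entries, all nonzero. By Eq. (A.7), they have the same pairwise products. The identity

$$\gamma_{ik}^2=\frac{(\gamma_{ik}\gamma_{il})(\gamma_{ik}\gamma_{im})}{\gamma_{il}\gamma_{im}}$$

shows that they have the same squares, so they agree up to one common sign. Eq. (A.8) then gives $d_i=d_j$.

For each $j\ge2$, reverse cue $j$ if necessary so that $\gamma_{jk}=\gamma_{1k}$ for all $k\notin\{1,j\}$. This does not disturb the corresponding equalities for other cues. Now $K$ and $h$ are unchanged by every transposition $(1\,j)$. By Lemma A.1(b), $P$ is unchanged by all permutations of the cues.

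Let $p=E(z_i)$, and let $\rho\in(-1/(n-1),1)$ be the common correlation. Put $\theta=\rho/(1-\rho)$, so that $\theta>-1/n$. By Lemma A.1(a), the probability that the next cue is present, given that $s$ of the first $t$ are present, is its least squares prediction:

$$p+\frac{\rho(s-tp)}{1+(t-1)\rho}=\frac{p+s\theta}{1+t\theta}.$$

Multiplying successive conditional probabilities gives Eq. (6). For an omitted pattern, both sides vanish at the first factor that is zero. The design is an urn. $\square$

It remains to show that missing patterns create no further families.

**Lemma A.6.** *An irreducible linear design with all pairs crossed is regular or is a loop.*

**Proof.** If $n\le4$, Eq. (A.6) involves at most two cues. All of their combinations occur, so the design is regular.

For larger $n$, the following condition suffices for regularity.

> $(*)$ For adjacent $i,j$ and any two other cues $k,l$, there are four patterns in $D$ that show all combinations of $k,l$ and agree outside $\{i,j,k,l\}$.

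Indeed, the difference between the two sides of Eq. (A.6) is a multilinear polynomial of degree at most two that does not involve $x_i$ or $x_j$. Its alternating sum over those four patterns shows that its coefficient on $x_kx_l$ is zero. The polynomial is therefore affine. Since it vanishes on $D$, it is zero.

If every pair of cues has a two-cue section with four patterns, then $(*)$ holds. So suppose that the pair $k,l$ has no such section.

*Step 1: Some section is a loop.* Choose a minimal set $U\supseteq\{k,l\}$ that has a section $Q$ in which $k,l$ are crossed. Then $|U|\ge3$. For every other $m\in U$, fixing $m$ within $Q$ leaves $k,l$ uncrossed. In particular, no cue is constant in $Q$, so $Q$ is linear.

The marginal of $Q$ on $\{k,l,m\}$ is irreducible. Otherwise one of its cues would be independent of the other two. If that cue were $m$, fixing it would leave $k,l$ crossed. If it were $k$, nonsingularity would give a value of $m$ that leaves $l$ nonconstant, and again $k,l$ would remain crossed. The same argument applies to $l$.

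By Lemma A.2, all pairs in this marginal are crossed. It omits a pattern for each value of $m$. By Lemma A.3(b), its means are zero, and fixing $x_k=1$ leaves exactly three combinations of $l,m$.

This holds for every $m$, so $Q$ is symmetric. In the section of $Q$ at $x_k=1$, no cue is constant. Moreover, $l$ is uncrossed, and hence correlated, with every other cue. That section is irreducible, and it is a tree by Lemma A.2. Lemma A.3(a) now shows that $Q$ is a loop.

*Step 2: Suppose that a section $Q$ on any set $U$ is a loop, and that $j\notin U$ is adjacent to a member of $U$. Then $|U|=3$, the cue $j$ is adjacent to every member of $U$, and every triple in $U\cup\{j\}$ has a section that is a loop.*

Every three-cue marginal of a loop is a loop with six patterns and all pairs crossed. Such a marginal is irreducible, since a reducible one would have eight patterns. Loops are therefore irreducible, and $G_U$ is connected by Lemma A.1(c).

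Let $Q'$ be the section on $U\cup\{j\}$ with the same values of the remaining cues. By Lemmas A.1(c) and A.2, it is linear and irreducible, and all its pairs are crossed. Choose $m\in U$ correlated with $j$ in $Q'$. Let $a,b$ be any two other members of $U$, and let $Q''$ be the marginal of $Q'$ on $\{m,a,b,j\}$.

Fixing $j$ at its original value in $Q''$ gives a six-pattern loop. So $m,a,b$ are connected in the graph of $Q''$. Since $j$ is correlated with $m$, the design $Q''$ is irreducible. It has four cues and all pairs crossed, so it is regular and Lemma A.5 applies.

With four cues, fixing one leaves four patterns in a loop and eight in a chain or ring. It leaves at least seven in a tetrad, because Eq. (9) allows at most one zero weight. Thus $Q''$ is an urn.

After reversals, its six-pattern section is invariant under permutations, so the omitted opposite pair is $\pm(1,1,1)$. That section is also symmetric. Its six patterns are therefore equally likely. We have shown that the marginal of $Q$ on $\{m,a,b\}$ is uniform on six patterns, for every choice of $a,b$.

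The patterns of $Q$ form a cycle in which each cue labels two opposite edges. Walk from one $m$-edge to the other, adding up the probabilities of the patterns visited. Each other cue changes once, and different cues change at different totals. Uniformity says that $a$ and $b$ change at the totals $1/6$ and $1/3$, in some order. This cannot hold for every pair among three or more cues. Hence $|U|=3$.

It follows that $Q'=Q''$ is an urn. After reversals, it is invariant under all permutations of its four cues. Its connected graph is therefore complete, and each of its triples has a loop section. This proves the claim.

*Step 3: Either $P$ is a loop, or every triple has a loop section.* If the set $U$ in Step 1 contains all cues, then $P$ is a loop. Otherwise $G$ has an edge leaving $U$, and Step 2 gives $|U|=3$. Take a maximal set $W\supseteq U$ all of whose triples have loop sections.

Suppose that $j\notin W$ is adjacent to $m\in W$. Step 2, applied to the triples of $W$ that contain $m$, shows that $j$ is adjacent to all of $W$. Applied next to every triple of $W$, it shows that $j$ can be added to $W$. This contradicts maximality. Since $G$ is connected, $W$ contains every cue.

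Finally, a loop section on $\{i,k,l\}$ supplies the four patterns required by $(*)$. So $P$ is regular. $\square$

We can now finish the proof of the theorem. By Lemma A.1, a linear design is an independent combination of irreducible linear designs. A component with one cue is a tree, and so is a component with an uncrossed pair (Lemma A.2). Every other component belongs to one of the remaining families, by Lemmas A.5 and A.6. $\square$
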